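# Pari-mutuel Markets with Returning Traders: Truthfulness, Solvency and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential convex pari-mutuel mechanism, with integral pricing, is truthful for a trader who looks no further than his current order. We give a sequential mechanism that is exactly truthful, in the ex post sense, for traders who return and plan all of their orders together. Traders are identified, have additive private values that are linear in quantity, and have at most $m$ exogenous opportunities to buy up to one unit. On every order sequence the organizer loses at most a prescribed seed $B\in(0,1]$. If valuations are identically distributed and independent across traders, then with $S$ states and $n$ orders the expected welfare is within $O\big(\sqrt{mn\log(2n/B)\log(2nS/B)}\big)$ of the call auction optimum. For large markets with $S\ge\max\{n^3,1/B\}$, in the range where this bound is sublinear, we prove that it is optimal up to a constant factor, even among individually rational mechanisms with the same seed that are not truthful.

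## 1 Introduction

An organizer of a contingent claim market usually wants to answer each order at once, to risk only a small seed, and to give traders no reason to misstate their values. She would also like to realize nearly all the gains from trade of a call auction. Sequential pari-mutuel mechanisms control risk by moving prices against each accepted order. A trader who expects to return therefore has a reason to hold back. This paper removes that reason while keeping the risk bounded.

**Truthful Market-Makers.** Peters, So and Ye [19] introduced the Sequential Convex Pari-mutuel Mechanism (SCPM). Their Theorem 1 asserts truthfulness for one order of limit quantity one, and they point out that the guarantee is myopic. Agrawal, Delage, Peters, Wang and Ye [2] observed that the original charging rule is not in fact truthful. They repaired it by integrating the price along the fill, and showed that the resulting family contains the market scoring rules of Hanson [12]. Their guarantee is also myopic. Later work on strategy-proof automated market-makers [5, 14] concerns a single batch of orders on two assets.

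**Repeated Allocation and Growing Liquidity.** For constrained online allocation with forward-looking agents, Dai, Golrezaei and Jaillet [7] obtain $\tilde O(\sqrt n)$ welfare regret in a near-truthful equilibrium. Their agents discount the future and may have different value distributions. Another line of work finances liquidity from the market's revenue [19, 18, 1, 9]. Nueve, Nguyen, Frongillo and Waggoner [16] adapt liquidity by online learning, and list trader surplus and equilibrium behavior as open directions.

We construct the Impartial Sequential Pari-mutuel Mechanism (ISPM). Its traders are identified, have additive private values that are linear in quantity, and may trade up to one unit in each of at most $m$ exogenous periods. It has three properties.

1. For every fixed sequence of orders from the others, truthful bidding maximizes a trader's *total* utility. No discounting or distributional assumption is needed.
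2. The organizer's loss never exceeds a seed $B\in(0,1]$ of her choice.
3. If valuations are identically distributed and independent across traders, the expected welfare regret against the call auction is $O\big(\sqrt{mn\log(2n/B)\log(2nS/B)}\big)$.

The rate is optimal in the many-state regime given in the abstract. For fixed $S$ and $B$ it is within a factor $O(\log n)$ of optimal. To our knowledge, no earlier market-maker combines the first two properties with sublinear regret.

Several ingredients are borrowed. Pricing one random half of the traders from the other half comes from random sampling auctions [10] and their two-sided versions [20]. Excluding a bidder's own history from his price appears in Kanoria and Nazerzadeh [13]. Our menus have the linear-plus-quadratic form of Nueve and Waggoner [17], our liquidity update adapts AdaHedge [8], and learning dual prices in doubling epochs follows online linear programming [3].

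The new part is the risk control. It must stop losses on every order sequence, although no trader may affect his own future terms, even through the fills of other traders. We scale down fills by a rule that resembles drawdown control [11], and prove that the organizer stays solvent when each trader's scale is computed without his own orders.

Section 2 describes the mechanism and proves its three properties. Section 3 compares it with arbitrary sequential mechanisms. Section 4 discusses its limits.

## 2 The Impartial Sequential Pari-mutuel Mechanism (ISPM)

There are $S\ge2$ states. A *claim* $r\in K=[0,1]^S$ pays $r_i$ in state $i$, and we write $\|r\|=\max_i r_i$. A *valuation* is a continuous function $V$ on $K$ with
$$0\le V(r)\le\|r\|,\qquad V(xr)=xV(r)\quad(0\le x\le1).$$
The limit order $(a,\pi)$ of [19], with $a\in\{0,1\}^S\setminus\{0\}$, limit price $\pi\in[0,1]$ and limit quantity one, is the valuation $V(r)=\pi\min_{i:a_i=1}r_i$. A risk-neutral trader with belief $q$ has $V(r)=q^Tr$.

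Period $t=1,2,\dots$ belongs to a trader $j_t$, whose valuation in that period is $V_t$. The schedule is fixed and is unknown to the organizer. No trader owns more than $m$ periods. The organizer knows $m$ and can identify the sender of an order.

In each of his periods a trader may submit any valuation as his order, or stay silent. A silent period does not reveal its owner. The organizer answers an order immediately with a claim and a charge, and a trader's utility is the sum over his periods of value minus charge. We use the following terms.

- A mechanism is *individually rational* if no charge exceeds the reported value of the claim.
- It is *truthful* if, for every outcome of its randomization and every fixed sequence of orders and silences of the other traders, a trader maximizes his total utility by submitting $V_t$ in all of his periods. Truthful bidding is then an ex post equilibrium.
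- Its *loss* is the total payout minus the total charges, in the worst state.

The *welfare* of claims $r_1,\dots,r_n$ is
$$\sum_{t\le n}V_t(r_t)-\max_i\sum_{t\le n}r_{t,i},$$
which equals the traders' total utility minus the loss. Its maximum over all claims is denoted by $\mathrm{OPT}_n$. For limit orders this is the value of the call auction of [19] without starting orders. The *regret* is the expected difference between $\mathrm{OPT}_n$ and the welfare under truthful bidding.

Demand is *stationary* if all $V_t$ have the same law $\mathcal D$ and the families $(V_t:j_t=j)$ of different traders are independent. The valuations of one trader may depend on each other arbitrarily.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $m$ | Maximum number of periods per trader |
| $B$, $\beta$ | Total seed, and seed of one book |
| $T$ | Length of an epoch |
| $(p_l,b_l)$ | State prices and liquidity of menu $l$ |
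| $r_t$, $z_t$ | Tentative claim, and its size relative to liquidity |
| $R_t$, $H_t$ | Required reserve, and shortfall |
| $\alpha_t^j$ | Scale applied to trader $j$ |

### 2.1 The Sequential Convex Pari-mutuel Mechanism

#### 2.1.1 Previous Results

The SCPM of [19] charges the final state price on the whole fill. A small example confirms the observation of [2] that this is not truthful. With two states and unit starting orders, moving the price of state 1 from $1/2$ to $p$ takes a fill of $1/(1-p)-1/p$. A trader with value $0.6$ who bids truthfully receives $5/6$ of a unit and no surplus. By bidding $0.55$ he receives $40/99$ of a unit and surplus $2/99$.

The repaired mechanism [2] charges the increment of a convex cost function, and fills an order until the marginal price reaches the limit price. With two states and outstanding shares $(q_1,q_2)$, the cost has the form $q_2+g(q_1-q_2)$. For Hanson's logarithmic rule and for the logarithmic SCPM, $g'$ is continuous and strictly increasing with range $(0,1)$.

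**Proposition 1** *For every fixed $g$ of this kind, the mechanism is not truthful when $m=2$. Under some stationary demand with $m=1$ it has regret $\Omega(n)$.*

**Proof** Let $v=g'(1/2)$. One trader has the order $(e_1,v)$ in periods 1 and 3. Another submits $(e_2,1)$ in period 2, which is filled completely. Suppose the first trader bids so as to buy $x\in[0,1/2]$ in period 1, and bids truthfully in period 3. He then receives a full unit in period 3, and his utility is
$$(1+x)v-[g(x)-g(0)]-[g(x)-g(x-1)].$$
At the truthful fill $x=1/2$ the derivative is $g'(-1/2)-g'(1/2)<0$. Hence shading the first bid is profitable.

Next let the orders be $(e_1,3/4)$ or $(e_2,3/4)$, independently and with equal probability. The position $q_1-q_2$ stays in an interval whose length is at most some integer $w$. Any run of $w+1$ equal orders therefore leaves a unit unfilled, so the expected unfilled quantity is $\Omega(n)$. Welfare is at most a quarter of the filled quantity, whereas $\mathbb E\,\mathrm{OPT}_n\ge n/4-O(\sqrt n)$. ∎

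### 2.2 Description of the ISPM

A *menu* $(p,b)$ consists of a probability vector $p$ and a liquidity $b>0$. It offers each $r\in K$ at the cost
$$c(r)=p^Tr+20\|r\|^2/b.$$
The *response* of $V$ to the menu is the lexicographically first maximizer of $V(r)-c(r)$. For a limit order it is $xa$, where $x=\min\{1,\;b(\pi-p^Ta)^+/40\}$.

Each trader is assigned permanently to one of two groups by an independent fair coin. Time is divided into epochs $\{T,\dots,2T-1\}$ for $T=1,2,4,\dots$. In each epoch the organizer keeps a separate *book* for each group, with parameters
$$\beta=\frac B{4T},\qquad \lambda=\ln\frac{2TS}{B},\qquad\Lambda=120\lambda,\qquad k=\Big\lceil\frac T{4m}\Big\rceil .$$
A book is *open* if $T\ge m\Lambda$ and at least $k$ traders of the other group submitted an order before the epoch. A closed book rejects all orders. An open book operates in three steps.

**Step 1: Rehearsal.** Let $U_1,\dots,U_k$ be the first orders of the first $k$ traders of the other group. Put $y_1=0$ and $b_1=\beta/(12m\Lambda)$. For $l=1,\dots,k$, let $p_{l,i}$ be proportional to $\exp(y_{l,i}/b_l)$, and let $\tilde r_l$ be the response of $U_l$ to $(p_l,b_l)$. Then set
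$$\tilde z_l=\|\tilde r_l\|/b_l,\qquad y_{l+1}=y_l+\tilde r_l,\qquad b_{l+1}=b_l(1+\tilde z_l^2/\Lambda).$$
No trade takes place in this step. Let $c_l$ be the cost function of menu $l$.

**Step 2: Tentative claims.** Renumber the periods of the epoch as $1,\dots,T$. Period $t$ uses menu $l(t)=\lceil t/(4m)\rceil$, whose liquidity we denote by $d_t=b_{l(t)}$. If a member of the book's group submits an order in period $t$, let $r_t$ be its response to this menu. Otherwise let $r_t=0$. Define
$$z_t=\|r_t\|/d_t,\qquad Z_{t,i}=c_{l(t)}(r_t)-r_{t,i},\qquad R_t=m\Lambda d_t .$$

**Step 3: Scaling.** Define the shortfall and its running maximum by
$$H_t=R_t-\beta-\min_i\sum_{s\le t}Z_{s,i}+\frac{3d_t}{\Lambda}\sum_{s\le t}z_s^2,\qquad D_t=\max\{0,H_1,\dots,H_t\},$$
with $D_0=0$. Put
$$\alpha_t=\exp\Big(-2\sum_{s<t}\frac{D_s-D_{s-1}}{R_s}\Big)\in(0,1].$$
Let $H^j_t,D^j_t,\alpha^j_t$ be the same quantities computed after replacing all tentative claims of trader $j$ by zero. A trader $j$ who submits an order to the book in period $t$ receives $\alpha_t^jr_t$ and pays $\alpha^j_t\,c_{l(t)}(r_t)$.

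Step 3 uses tentative claims, rather than executed ones, because the executed claims of other traders depend on the orders of trader $j$.

#### 2.2.1 Properties of the ISPM

**Theorem 1** *Let $S\ge2$, $m\ge1$ and $B\in(0,1]$.*

1. *The ISPM is truthful and individually rational.*
2. *For every order sequence with at most $m$ orders per trader, and every assignment to groups, the loss is at most $B$ at all times.*
3. *Under stationary demand, for every $n$, the expected total utility of truthful traders in the first $n$ periods is at least*
$$\mathbb E\,\mathrm{OPT}_n-C\sqrt{mn\,\ln\frac{2n}B\,\ln\frac{2nS}B},$$
*where $C$ is an absolute constant. The regret obeys the same bound, up to the value of $C$.*

The mechanism does not need to know $n$ or $\mathcal D$. We first record two lemmas about menus. Write $\Gamma(V,p)=\max_{r\in K}(V(r)-p^Tr)$.

**Lemma 1** *Let $r$ be the response of $V$ to $(p,b)$, and let $z=\|r\|/b$. Then $0\le c(r)\le V(r)\le\|r\|$ and $z\le1/20$. Moreover,*
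$$V(r)-c(r)\ge\Gamma(V,p)-40z .$$

**Proof** Comparison with the zero claim gives $c(r)\le V(r)\le\|r\|$. In particular $20\|r\|^2/b\le\|r\|$, so $z\le1/20$.

Let $\phi(x)=\max\{V(r')-p^Tr':r'\in K,\ \|r'\|\le x\}$. By homogeneity $\phi$ is linear on $[0,1]$, and hence concave. The number $x=\|r\|$ maximizes $\phi(x)-20x^2/b$, and the maximum equals $V(r)-c(r)$. If $x<1$, the right derivative of $\phi$ at $x$ is at most $40z$. In all cases, therefore,
$$\Gamma(V,p)=\phi(1)\le\phi(x)+40z(1-x)=V(r)-c(r)+20zx+40z(1-x).$$
This gives the last assertion. ∎

Consider an open book, so that $T\ge m\Lambda$ and $\Lambda\ge120$. By Lemma 1, $b_{l+1}-b_l\le1/(20\Lambda)$, so $b_{k+1}\le T$. Put $L=\ln(T/b_1)$. Then
$$\ln\frac{b_{k+1}}{b_1}\le L\le\ln\frac{48T^3}{B}\le3\lambda=\frac\Lambda{40}.\tag{1}$$

**Lemma 2** *For every $l\le k+1$ and every state $i$,*
$$\tilde F:=\sum_{h<l}\frac{\|\tilde r_h\|^2}{b_h}=\Lambda(b_l-b_1),\qquad \tilde Q:=\sum_{h<l}\tilde z_h^2\le2\Lambda L,$$
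$$\tilde G_i:=\sum_{h<l}(\tilde r_{h,i}-p_h^T\tilde r_h)\le\frac{\Lambda b_l}4 .$$

**Proof** The identity follows by summing the liquidity updates. The second statement follows from (1) and the inequality $u\le2\ln(1+u)$ on $[0,1]$.

For the third, let $\Phi_b(y)=b\ln\big(S^{-1}\sum_ie^{y_i/b}\big)$. By the power mean inequality this is nonincreasing in $b$. Hoeffding's lemma then gives
$$\Phi_{b_{h+1}}(y_{h+1})\le\Phi_{b_h}(y_{h+1})\le\Phi_{b_h}(y_h)+p_h^T\tilde r_h+\frac{\|\tilde r_h\|^2}{8b_h}.$$
Now sum over $h<l$, using $\Phi_{b_1}(0)=0$ and $\Phi_{b_l}(y_l)\ge y_{l,i}-b_l\ln S$. We obtain $\tilde G_i\le b_l\ln S+\tilde F/8\le\Lambda b_l/4$. ∎

**Truthfulness**

**Proof of Theorem 1, Part 1** Fix the groups and the orders of all traders other than $j$. The menus of $j$'s books, and whether those books are open, depend only on the orders of the other group. The tentative claim of any other member of his group depends only on that member's order and on these menus. Hence no $\alpha_t^j$ depends on anything that $j$ does, including his silences.

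When his book is open, his utility in a period $t$ that he owns is
$$V_t(\alpha_t^jr_t)-\alpha^j_tc_{l(t)}(r_t)=\alpha_t^j\big(V_t(r_t)-c_{l(t)}(r_t)\big).$$
His action in period $t$ affects only this term, and only through $r_t\in K$. Submitting $V_t$ maximizes the term, so truthful bidding maximizes the sum. Individual rationality follows from Lemma 1 and homogeneity. ∎

**Bounded Loss**

Fix an open book and an arbitrary order sequence. Let $I_j$ be the set of periods in which trader $j$ submits an order to this book, so that $|I_j|\le m$. By Lemma 1, $|Z_{t,i}|\le d_tz_t$ and $z_t\le1/20$. We first show that each personal scale is close, in ratio, to the common scale.

**Lemma 3** *For every trader $j$ and period $t$,*
$$|\alpha_t^j-\alpha_t|\le\frac{6\alpha_t}{m\Lambda}\sum_{h\in I_j,\,h<t}z_h .$$

**Proof** Put
$$u_s=\sum_{h\in I_j,\,h\le s}\Big(d_hz_h+\frac{3d_sz_h^2}{\Lambda}\Big),\qquad u_0=0.$$
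Then $|H_s-H_s^j|\le u_s$. The sequence $u$ is nondecreasing, so also $|D_s-D_s^j|\le u_s$.

For sequences with $v_0=0$, define $\mathcal A(v)=\sum_{s<t}(v_s-v_{s-1})/R_s$. Since $R_s$ is nondecreasing, summation by parts shows that $\mathcal A(v)$ is a nonnegative linear combination of $v_1,\dots,v_{t-1}$. Therefore
$$|\ln\alpha_t^j-\ln\alpha_t|=2|\mathcal A(D^j)-\mathcal A(D)|\le2\mathcal A(u).$$
A period $h\in I_j$ with $h<t$ contributes to $\mathcal A(u)$ the amount
$$\frac1{m\Lambda}\Big[z_h+\frac{3z_h^2}\Lambda\Big(1+\sum_{h<s<t}\frac{d_s-d_{s-1}}{d_s}\Big)\Big]\le\frac1{m\Lambda}\Big[z_h+\frac{3z_h^2(1+L)}\Lambda\Big]\le\frac{3z_h}{2m\Lambda},$$
where we used (1). It follows that
$$|\ln(\alpha_t^j/\alpha_t)|\le\frac3{m\Lambda}\sum_{h\in I_j,\,h<t}z_h\le1.$$
The lemma follows from $|e^x-1|\le2|x|$ for $|x|\le1$. ∎

**Proof of Theorem 1, Part 2** Fix a state $i$. For $t\in I_j$ put
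$$\eta_t=\frac{6d_tz_t}{m\Lambda}\sum_{h\in I_j,\,h<t}z_h,$$
and put $\eta_t=0$ in periods with no order to the book. By Lemma 3, the book's profit in state $i$ from period $t$ is at least $\alpha_t(Z_{t,i}-\eta_t)$. By the Cauchy–Schwarz inequality and $|I_j|\le m$,
$$\sum_{s\le t}\eta_s\le\frac{3d_t}{m\Lambda}\sum_j\Big(\sum_{h\in I_j,\,h\le t}z_h\Big)^2\le\frac{3d_t}\Lambda\sum_{s\le t}z_s^2 .$$
This is the last term of $H_t$. Consequently $X_t=\beta+\sum_{s\le t}(Z_{s,i}-\eta_s)$ satisfies $X_t\ge R_t-H_t$, and so
$$X_t+D_t\ge R_t .\tag{2}$$
If we set $R_0=R_1=\beta/12$, then (2) also holds for $t=0$.

Let $A_t=X_t+D_{t-1}$ and $\Delta_t=D_t-D_{t-1}\ge0$. We have $\eta_t\le d_tz_t$, and the liquidity update gives $R_{t-1}\ge3R_t/4$. Applying (2) at time $t-1$ yields
$$A_t\ge R_{t-1}-2d_tz_t\ge R_t/2.$$
Hence
$$\alpha_{t+1}(X_t+D_t)=\alpha_te^{-2\Delta_t/R_t}(A_t+\Delta_t)\le\alpha_tA_t\,e^{-2\Delta_t/R_t}\Big(1+\frac{2\Delta_t}{R_t}\Big)\le\alpha_tA_t .$$
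The right side equals $\alpha_t(X_{t-1}+D_{t-1})+\alpha_t(Z_{t,i}-\eta_t)$. Summing these inequalities gives
$$\beta+\sum_{s\le t}\alpha_s(Z_{s,i}-\eta_s)\ge\alpha_{t+1}(X_t+D_t)\ge0 .$$
So the book never loses more than $\beta$ in any state. The seeds of all books sum to $2\sum_{e\ge0}B/(4\cdot2^e)=B$. ∎

**Efficiency**

We now assume stationary demand and truthful bidding. Fix a book in an epoch with $T\ge m\Lambda$.

Before the epoch, $N'\ge(T-1)/m$ distinct traders have appeared. Since $T/m\ge120$, we have $k\le0.3N'$. By Hoeffding's inequality, the book is closed with probability at most $e^{-0.08N'}\le1/T$. For the analysis, complete a short list $U=(U_1,\dots,U_k)$ with fresh independent draws from $\mathcal D$, and run the book on the completed list. This changes nothing when the book is open.

Let $V_t'=V_t$ if $j_t$ belongs to the book's group, and let $V'_t=0$ otherwise. Conditionally on the groups, $U$ has law $\mathcal D^k$ and is independent of $(V'_t)$. This conditional law does not depend on the groups, so $U$ is independent of $(V_t')$ unconditionally. Each $V'_t$ has law $\frac12\mathcal D+\frac12\delta_0$, and the families of different traders are independent.

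The next lemma transfers statistics of the rehearsal to the real orders.

**Lemma 4** *Let $f(V,h)$ be a measurable function of $V$ and of $U_1,\dots,U_{h-1}$, with $|f|\le1/2$ and $f(0,h)=0$. For each fixed $l\le k$, with probability at least $1-2e^{-\Lambda/12}$,*
$$\frac1m\sum_{t\le4m(l-1)}(f-f^2)(V_t',l(t))\le2\sum_{h<l}(f+f^2)(U_h,h)+\frac\Lambda4 .$$

**Proof** Let $\mu_h=\int f(V,h)\,d\mathcal D(V)$. We use the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$.

Taking $u=-f$ shows that $\exp\sum_{h<l}\big(\mu_h-(f+f^2)(U_h,h)\big)$ has expectation at most one. By Markov's inequality, except with probability $e^{-\Lambda/12}$,
$$\sum_{h<l}\mu_h\le\sum_{h<l}(f+f^2)(U_h,h)+\Lambda/12 .$$

Now condition on $U$, and put $W_t=\exp\big((f-f^2)(V_t',l(t))\big)$. Then $\mathbb E[W_t\mid U]\le e^{\mu_{l(t)}/2}$. We apply Hölder's inequality to the at most $m$ periods of each trader, and independence across traders, to obtain
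$$\mathbb E\Big[\prod_{t\le4m(l-1)}W_t^{1/m}\Bigm|U\Big]\le\prod_{t\le4m(l-1)}\mathbb E[W_t\mid U]^{1/m}\le\exp\Big(2\sum_{h<l}\mu_h\Big).$$
So, except with probability $e^{-\Lambda/12}$, the left side in the lemma is at most $2\sum_{h<l}\mu_h+\Lambda/12$. Combining the two estimates proves the claim. ∎

**Lemma 5** *With probability at least $1-1/T$, we have $\alpha_t^j=1$ for all $j$ and all $t\le T$.*

**Proof** Let $\nu$ range over the numbers $2^gb_1$ with $g=0,\dots,\lceil L/\ln2\rceil$. There are at most $T$ of them. Writing $r$ for the response of $V$ to menu $h$, apply Lemma 4, for every $l\le k$, to the functions
$$\mathbf 1_{\{b_h\le\nu\}}\frac{r_i-p_h^Tr}{\nu},\qquad-\mathbf 1_{\{b_h\le\nu\}}\frac{\|r\|^2}{\nu b_h},\qquad\frac{\|r\|^2}{b_h^2}.$$
By Lemma 1, each has absolute value at most $1/20$. There are at most $2ST^2$ applications, so all of them succeed except with probability $4ST^2e^{-10\lambda}\le1/T$. Assume that they do.

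Fix $l\le k$. Write $b=b_l$ and $R=m\Lambda b$, and choose $\nu\in[b,2b)$. With sums over $s\le4m(l-1)$, let
$$F=\sum d_sz_s^2,\qquad G_i=\sum(r_{s,i}-p_{l(s)}^Tr_s),\qquad Q=\sum z_s^2 .$$
Note that $\sum Z_{s,i}=20F-G_i$. We combine each of the three tests with Lemma 2.

The square of the first function is at most $\|r\|^2/(\nu b_h)$. Therefore
$$G_i\le F+2m(\tilde G_i+\tilde F)+m\nu\Lambda/4\le F+3R .$$
The second function is nonpositive, so it satisfies $f-f^2\ge3f/2$ and $f+f^2\le f/2$. Therefore
$$\tfrac32F\ge m\tilde F-m\nu\Lambda/4\ge R/2-R_1,\qquad\text{so that}\qquad18F\ge6R-\beta .$$
The third function gives $Q\le6m\tilde Q+m\Lambda/2\le12m\Lambda L+m\Lambda/2$. By (1),
$$3bQ/\Lambda\le mb(36L+3/2)\le R .$$

Now take a period $t$ with $l(t)=l$. Inserting or deleting one tentative claim changes $H_t$ by at most $b/20+3b/(400\Lambda)\le b/10$. Starting from the sums above, we obtain $H_t^j$ by inserting at most $4m$ claims and deleting at most $m$. These changes total at most $mb/2\le R$. Thus
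$$H_t^j\le R-\beta-\min_i(20F-G_i)+\frac{3bQ}\Lambda+R\le6R-\beta-19F\le0 .$$
Hence $D^j_t=0$ for all $j$ and $t$, which proves the lemma. ∎

**Proof of Theorem 1, Part 3** Let $\rho=\inf_p\mathbb E_{V\sim\mathcal D}\,\Gamma(V,p)\le1$. For any probability vector $p$, we have $\max_i\sum_tr_{t,i}\ge\sum_tp^Tr_t$. Hence $\mathrm{OPT}_n\le\sum_t\Gamma(V_t,p)$, and so $\mathbb E\,\mathrm{OPT}_n\le n\rho$.

Consider the book fixed above. Menu $l$ is independent of $U_l$ and of each $V'_t$. The expected tentative surplus $V_t'(r_t)-c_{l(t)}(r_t)$ is therefore half the expected surplus of $U_{l(t)}$ in the rehearsal. By Lemma 1, it is at least $\rho/2-20\,\mathbb E\tilde z_{l(t)}$.

By Lemma 2 and $k\le T/(2m)$,
$$\sum_{t\le T}\tilde z_{l(t)}\le4m\sqrt{2k\Lambda L}\le4\sqrt{mT\Lambda L}.$$
Actual surplus equals tentative surplus unless the book is closed or the event of Lemma 5 fails. This has probability at most $2/T$, and the surplus of each period lies in $[0,1]$. Adding the two books, the expected utility in the first $t_0\le T$ periods of the epoch is at least
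$$t_0\rho-160\sqrt{mT\Lambda L}-4 .$$
In an epoch with $T<m\Lambda$ the utility is zero, which is at least $t_0\rho-\sqrt{mT\Lambda}$.

Finally, $\Lambda=120\ln(2TS/B)$, and $L\le6\ln(2T/B)$ by (1). Summing over $T=1,2,4,\ldots\le n$ gives the bound on utility. By Part 2, welfare is at least utility minus $B$, which gives the bound on regret. ∎

**Additional Characteristics**

As in Theorem 1 of [19], we have taken the limit quantity to be one. Private limit quantities, and other concave valuations, can be accommodated if solvency is required only in expectation.

**Corollary 1** *Suppose that valuations are continuous and concave, rather than homogeneous, with $0\le V(r)\le\|r\|$. In Step 3, execute the whole tentative trade with probability $\alpha_t^j$, and otherwise reject it. Then Parts 1 and 3 of Theorem 1 still hold. For every fixed order sequence and every state, the expected loss in that state is at most $B$.*

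**Proof** The function $\phi$ in Lemma 1 is still concave, so Lemmas 1–5 are unchanged. Execute the trade when an independent uniform variable $\xi_t$ is at most $\alpha_t^j$. For each realization of $(\xi_t)$, trader $j$ cannot influence this event, so Part 1 holds.

The expected profit in each state is exactly the quantity bounded in Part 2. In Part 3, all trades of an open book are executed on the event of Lemma 5. On that event the book's realized loss is at most $\beta$. Its complement has probability at most $1/T$ and costs at most $T$, so the $O(\log 2n)$ books add only $O(\log 2n)$ to the regret bound. ∎

## 3 Performance Comparison

We now compare the ISPM with all sequential mechanisms. The competitor may be randomized, may know $n$ and $\mathcal D$, and need not be truthful. It is given the true valuations.

**Theorem 2** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $n=mN$ with $N\ge N_0$.*

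1. *For every $S\ge2$, there is a stationary demand of limit orders on which every sequential mechanism has regret at least $c\sqrt{mn}$.*
2. *Let $B\in(0,1]$ and $S\ge n^3$, and suppose that $m\ln S\,\ln(2n/B)\le n$. There is a stationary demand of limit orders on which every individually rational sequential mechanism whose loss never exceeds $B$ has regret at least*
$$c\sqrt{mn\,\ln S\,\ln(2n/B)}.$$

Part 1 is a bound of the kind familiar from the multisecretary problem [4]. The block estimate in Part 2 is a standard device for Rademacher sums; see Montgomery-Smith [15].

**Proof** In both parts, each of $N$ independent traders owns $m$ consecutive periods and has the same limit order in all of them. The *fill* of a claim $r$ for an order on $a$ is $\min_{i:a_i=1}r_i$. A fill of $x$ creates a liability of at least $xa_i$ in state $i$.

*(Part 1)* Fix a nonempty proper set of states. There are three types of trader.

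- Type 1 bids $1$ on the set.
- Type 2 bids $1$ on its complement.
- Type 3 bids $1/2$ on the set.

Type 3 has probability $N^{-1/2}$, and the other two types are equally likely. Let $N_1,N_2,N_3$ be the numbers of traders of each type. Measure welfare, and the total fills $x_1,x_2,x_3$ of the three types, in units of $m$. Welfare is then at most
$$\min\{x_2-x_3/2,\;x_1+x_3/2\}.$$
If $N_1\ge N_2$, the optimum is at least $N_2$, so the gap to the optimum is at least $x_3/2$. If $N_2\ge N_1+N_3$, the optimum is at least $N_1+N_3/2$, so the gap is at least $(N_3-x_3)/2$. The gap is never negative.

Among the first $\lfloor N/2\rfloor$ traders, let $M$ be the number of type 3, and let $x'\le M$ be their total fill. By Chebyshev's inequality, with probability at least $1/2$, both $\sqrt N/4\le M\le\sqrt N$ and the counts of types 1 and 2 among these traders differ by at most $2\sqrt N$. Condition on such a history.

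Let $Y$ be the count of type 1 minus the count of type 2 among the remaining traders. If $Y\ge2\sqrt N$, the gap is at least $x'/2$. If $Y\le-4\sqrt N$ and at most $\sqrt N$ of the remaining traders have type 3, the gap is at least $(M-x')/2$. By the central limit theorem and Chebyshev's inequality, each of these two disjoint events has probability at least an absolute constant $c_0>0$. The regret is therefore at least $c_0m\sqrt N/16=c_0\sqrt{mn}/16$.

*(Part 2)* Put
$$k=\lfloor(\ln S)/5\rfloor,\qquad P=\lfloor\log_2(\sqrt n/B)\rfloor,\qquad w=\lceil N/(kP)\rceil,\qquad\delta=\frac1{16\sqrt w}.$$
For large $N_0$ we have $k\ge(\ln S)/10$ and $\frac14\ln(2n/B)\le P\le2\ln(2n/B)$. The hypothesis then gives $kP\le N$, so $w\le2N/(kP)$. Also $\delta\ge1/N$.

Divide the traders into $P$ consecutive phases. Each phase consists of $k$ blocks of at most $w$ traders. Trader $j$ bids $\frac12+\delta$ on the vector $a_{j,i}=(1+\varepsilon_{j,i})/2$. The $\varepsilon_{j,i}$ with $i<S$ are independent uniform signs, and $\varepsilon_{j,S}=-\varepsilon_{j,1}$.

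For a nonnegative vector $x$ indexed by traders, let $X_h$ be its sum over phase $h$. Let $X_{\le h}$ be its sum over phases $1,\dots,h$, and define $X_{<h}$ likewise. We claim that, with probability at least $1-1/n$, for all $h$ and all $x\ge0$,
$$\max_i\sum_{j\text{ in phases }\le h}x_j\varepsilon_{j,i}\ \ge\ \frac{X_h}{2\sqrt w}-\frac{2X_{\le h}}N .\tag{3}$$

First fix $h$, $x$ and $i<S$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum over a block is thus at least half the Euclidean norm of its coefficients with probability at least $3/32$. That norm is at least the sum of the coefficients divided by $\sqrt w$. The sum over the earlier phases is nonnegative with probability at least $1/2$.

It follows that the sum in (3) is at least $X_h/(2\sqrt w)$ with probability at least $\frac12(3/32)^k\ge1/(2\sqrt S)$. This fails for every $i<S$ with probability at most $e^{-\sqrt S/4}$.

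Now take a union bound over $h$ and over all $x\in[0,1]^N$ whose coordinates are multiples of $N^{-2}$. The total failure probability is at most
$$P(N^2+1)^Ne^{-n^{3/2}/4}\le1/n.$$
For a general $x$, normalize so that $X_{\le h}=1$ and round the coordinates down to this grid. The $\ell_1$ error on the first $h$ phases is at most $1/N$, which gives (3).

Let $x_j$ be the total fill of trader $j$. By individual rationality, the loss in state $i$ at the end of phase $h$ is at least $\frac12\sum x_j\varepsilon_{j,i}-\delta X_{\le h}$, with the sum taken as in (3). This loss is at most $B$. When (3) holds, it follows that $4\delta X_h\le B+2\delta X_{\le h}$, or equivalently,
$$B+2\delta X_{\le h}\le2\,(B+2\delta X_{<h}).$$
Hence $\delta X_{\le P}\le2^{P-1}B\le\sqrt n/2$. Averaging the liabilities in states $1$ and $S$ shows that welfare is at most $\delta X_{\le P}$. Since welfare never exceeds $n$, its expectation is at most $\sqrt n/2+1$.

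The call auction may fill every order. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\,\mathrm{OPT}_n\ge m\Big(\delta N-\tfrac12\,\mathbb E\max_i\sum_j\varepsilon_{j,i}\Big)\ge m\Big(\frac{\sqrt{NkP/2}}{16}-\sqrt{\tfrac12N\ln S}\Big).$$
Recall that $k\ge(\ln S)/10$, and that $P$ is as large as we wish when $N_0$ is large. Both $m\sqrt{\frac12N\ln S}$ and $\sqrt n/2+1$ are then at most a quarter of the leading term. The regret is $\Omega(\sqrt{mnkP})$, as required. ∎

Under the hypotheses of Part 2, suppose also that $B\ge1/S$. Then $\ln(2nS/B)\le3\ln S$, and Theorems 1 and 2 together determine the minimax regret:
$$\Theta\Big(\sqrt{mn\,\ln S\,\ln(2n/B)}\Big).$$
In this regime, requiring exact truthfulness for returning traders changes the optimal regret by at most a constant factor.

## 4 Discussion

Proposition 1 shows that the cost function forms of the SCPM considered there are manipulable by a trader with two orders, and that they can lose a constant fraction of the gains from trade. The ISPM avoids both problems while still making immediate decisions with bounded risk. Part 3 of Theorem 1 also shows that the traders themselves keep nearly all of the gains. To achieve this, the ISPM uses personal scales and charges a quadratic fee on top of the state prices. Its constants are large, and we have not tried to optimize them.

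The incentive guarantee concerns a single identified trader with private values and exogenous trading opportunities. It does not cover false names, coalitions, or a choice of arrival times. Nor does it cover bluffing that changes other traders' beliefs, which is the subject of Chen et al. [6].

Two quantitative questions remain open. For fixed $S$ and $B$, our upper and lower bounds differ by a factor of order $\log n$. For private limit quantities, Corollary 1 bounds the loss only in expectation, and we do not know whether the same regret is attainable with a loss bound that holds surely.
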